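# Approximating minimum risk recourse programs with log-concave data and few random technology rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of the probability that the total cost of a two-stage linear program exceeds a threshold. Both stages may be of any size. The right-hand side and a fixed number of rows of the technology matrix are random and jointly log-concave. Their first two moments are known, and otherwise only samples are available. For polynomially bounded data, and up to an inverse polynomial tolerance on the threshold, we determine the best risk guarantee attainable in randomized polynomial time when the right-hand side is independent of the technology matrix, assuming NP ⊄ BPP. If the optimal risk is $\alpha<1/2$, this guarantee is an explicit number $R(\alpha)$ with $\alpha<R(\alpha)\le 1-\sqrt{1-2\alpha}$. If $\alpha>1/2$, no guarantee below one is possible. Under arbitrary dependence we attain risk $\alpha+O(\alpha^2\ln(1/\alpha))$ when the threshold is further relaxed by any fixed fraction of a standard deviation. The exponent two is optimal. The algorithm is a regularized cutting plane method, based on an extension of Prékopa's tangent inequality to random technology matrices.

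*Keywords:* Stochastic Programming; Minimum Risk; Log-concavity; Approximation Threshold.

# 1 Introduction

In a two-stage stochastic linear program, a decision $x\in X$ is fixed before the right-hand side $h$ and the technology matrix $T$ are observed. A corrective linear program is solved afterwards. The total cost is
$$C(x)=c^Tx+\Phi(h-Tx),\qquad \Phi(t)=\min\{q^Ty: Wy\ge t,\ y\in\mathbb R^{n_2}_+\},\quad t\in\mathbb R^m .$$
Given a threshold $\phi$, the minimum risk problem is
$$MRP\qquad \min\{\mathcal Q(x,\phi):x\in X\},\qquad \mathcal Q(x,\phi)=P(C(x)>\phi).$$
With $c=0$, $\phi=0$ and $\Phi(t)=\sum_i\max(t_i,0)$, the objective is the violation probability of the joint constraint $Tx\ge h$.

Riis and Schultz [23] proved continuity and stability results for this non-convex problem. They also gave a finite cutting plane method with one binary variable per scenario, and found in experiments that a regularizing term can accelerate it. We ask how small a risk can be guaranteed in polynomial time.

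If $T$ is deterministic and $h$ is log-concave, then $1-\mathcal Q(\cdot,\phi)$ is log-concave by Prékopa's theorem [20]. Kannan, Mount and Tayur [11] made algorithmic use of this property. When $T$ is random, the decision multiplies the noise and the property is lost. Convexity results are known for one Gaussian row (Kataoka [12]), one symmetric log-concave row (Lagoa, Li and Sznaier [15]), a two-sided Gaussian row (Lubin, Bienstock and Vielma [18]), and Gaussian rows with special covariance structure (Prékopa [21], Henrion and Strugarek [10]). Convex inner approximations such as those of Nemirovski and Shapiro [19] apply widely but are conservative. De [6] obtained approximation schemes for a knapsack row with independent coefficients, and Swamy [25] obtained bicriteria guarantees for risk-averse covering and related problems. We know of no earlier result that determines the approximability for dependent, non-symmetric log-concave coefficients, even in one row.

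Our assumptions are the following.

(A1) The set $X\subseteq\mathbb R^{n_1}$ is a non-empty polytope and $\Phi$ is finite on $\mathbb R^m$. Thus $\Phi(t)=\max_{v\in D}v^Tt$ for the polytope $D=\{v\ge0:W^Tv\le q\}$.

(A2) We have $(h,T)=(h^0,T^0)+\sum_{i=1}^NY_i(h^i,T^i)$, where $Y$ has a log-concave density, mean zero and identity covariance. All deterministic data are rational and given. The law of $Y$ is accessible only through independent samples.

(A3) The matrices $T^1,\dots,T^N$ vanish outside their first $r$ rows.

The number $r$ is fixed, while $n_1,n_2,m$ and $N$ are arbitrary. Let $F$ consist of the first $r$ columns of the $m\times m$ identity matrix. Then $Tx=T^0x+FU(x)Y$, where $U(x)\in\mathbb R^{r\times N}$ is linear in $x$. Hence
$$C(x)=f(x,Y,U(x)Y),\qquad f(x,y,z)=c^Tx+\Phi\big(h(y)-T^0x-Fz\big),$$
and $f$ is jointly convex. We measure the effect of the technology noise on the cost by
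$$\sigma(x)=\max_{v\in D}\sqrt{\operatorname{Var}(v^TTx)}.$$

The input includes a tolerance $\tau\in(0,1]$ and a number $L\ge2$. This number bounds the encoding length, $1/\tau$, the norm of every $x\in X$, and the Lipschitz constants of $f$ and $U$. *Polynomial time* means time $L^{O(1)}$, so it allows polynomial dependence on the magnitudes of the data.

Let $\zeta$ be a standard normal variable with distribution function $\mathcal N$, and let $z_\alpha=\mathcal N^{-1}(1-\alpha)$. For $0<p\le 1$ and $0<\alpha<1/2$ put
$$\psi(p)=\sup_{s\ge0}\mathbb E\min(1,pe^{s\zeta}),$$
$$R(\alpha)=1-\psi^{-1}(1-\alpha),\qquad R^+(\alpha)=1-\inf_{s\ge0}e^{s^2/2}\mathcal N(z_\alpha-s).$$
For $\alpha>1/2$ put $R(\alpha)=1$. Under (A1)–(A3), and for fixed $r$, $\alpha$, $\beta$ and $\varepsilon>0$, we prove the following.

- Let $h$ be independent of $T$, and suppose that the minimum risk is at most $\alpha<1/2$. If $\beta>R(\alpha)$, then a decision with $\mathcal Q(x,\phi+\tau)\le\beta$ can be found in randomized polynomial time (Theorem 5.1).
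- Without independence, the same holds for $\beta>R^+(\alpha)$, provided that some $x^*\in X$ has $\mathcal Q(x^*,\phi-\varepsilon\sigma(x^*))\le\alpha$ (Theorem 5.1).
- If $\alpha\ne1/2$ and $\beta<R(\alpha)$, then the first task is NP-hard already for $m=1$. So is the second, for small enough $\varepsilon$ (Theorem 6.1).
- If $r$ is unrestricted, then the first task is NP-hard for all $\alpha,\beta\in(0,1)$ (Proposition 6.1).

The independent case covers every instance with fixed $m$, because $h$ can be moved into $T$ by means of a first-stage variable fixed at one. For an optimal risk of $0.05$ we have $R(0.05)<0.0514$ and $R^+(0.05)\approx0.057$.

The algorithm freezes the technology noise at the current decision and computes a cut as though $T$ were deterministic. Such a cut may remove the optimal solution. Our main inequality shows that, within a suitable convex cell, this can happen only through a specific statistical dependence. That dependence yields a second kind of cut, which is so deep that it is needed only a bounded number of times. The iterations that need it can therefore be guessed.

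Section 2 collects the prerequisites. Section 3 contains the tangent inequality. Section 4 studies how the distribution of the technology noise changes with the decision. The algorithm is given in Section 5 and the hardness results in Section 6. Section 7 concludes.

# 2 Prerequisites

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. A random vector is *log-concave* if it has a log-concave density on its affine hull. It is *isotropic* if it has mean zero and identity covariance. For a finite signed measure $\mu$, let $\|\mu\|_{BL}$ be the supremum of $\int w\,d\mu$ over all 1-Lipschitz functions $w$ with $|w|\le1$. Two random vectors are *$\theta$-close* if their laws differ by at most $\theta$ in this norm.

**Proposition 2.1.**
*(a) Integrating a log-concave function over some of its variables gives a log-concave function.*

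*(b) An isotropic log-concave density in dimension at most $r$ is bounded by $c\,e^{-|z|/c}$, where $c$ depends only on $r$. In dimension one it is bounded by one.*

*(c) There is a universal constant $C_P$ such that $\operatorname{Var}w(Y)\le C_P\,\mathbb E|\nabla w(Y)|^2$ for every isotropic log-concave $Y$, in any dimension, and every locally Lipschitz, square integrable $w$.*

Part (a) is due to Prékopa [20], and (b) is standard, cf. [17]. Part (c) is the Kannan–Lovász–Simonovits conjecture, recently proved in Bizeul, Klartag and Lehec [5, Theorem 1.1] using a criterion of Song and Zhang. We use it only in Lemma 4.1.

**Proposition 2.2.** *Let $G$ be a standard normal vector.*

*(a) For $d_1\times d_2$ matrices $B_i$,*
$$\mathbb E\Big\|\sum_iG_iB_i\Big\|\le\sqrt{2\ln(d_1+d_2)}\,\max\Big(\Big\|\sum_iB_iB_i^T\Big\|,\Big\|\sum_iB_i^TB_i\Big\|\Big)^{1/2}.$$

*(b) If $K=-K$ is a Borel set, then $P(G\in v+K)\ge e^{-|v|^2/2}P(G\in K)$.*

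For (a), see Tropp [26, Theorem 4.1.1]. Part (b) follows by averaging the Gaussian densities centered at $v$ and $-v$.

**Lemma 2.1.** *Let $Z$ be isotropic and log-concave in dimension at most $r$, and let $K$ be convex. Then $P(Z\in K,\ Z+v\notin K)\le C_r|v|$, where $C_r$ depends only on $r$.*

*Proof.* The set $K\setminus(K-v)$ meets every line parallel to $v$ in an interval of length at most $|v|$. Integrate the bound of Proposition 2.1(b) over these lines. □

**Lemma 2.2.** *For all $r$, $c_0$ and $\theta>0$ there are $\ell$ and $\delta>0$ with the following property. If a signed measure $\mu$ on $\mathbb R^r$ satisfies $\int e^{|z|/c_0}d|\mu|\le c_0$, and its moments of degrees $0,\dots,\ell$ are at most $\delta$ in absolute value, then $\|\mu\|_{BL}\le\theta$.*

*Proof.* Otherwise there are counterexamples $\mu_n$ for $\ell=n$ and $\delta=1/n$. Along a subsequence, their positive and negative parts converge weakly to measures $\mu^+$ and $\mu^-$. The exponential bound gives convergence of all moments. Thus $\mu^+$ and $\mu^-$ have the same moments and a finite exponential moment, so they are equal. Then $\|\mu_n\|_{BL}\to0$ along the subsequence, a contradiction. □

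By Proposition 2.1(b), the exponential bound holds uniformly for all centered log-concave laws on $\mathbb R^r$ with covariance at most $9I$.

# 3 Structural properties

We begin with the two curves. Write $\Theta(t,s)=\mathbb E\min(1,e^{-t+s\zeta})$, so that $\psi(e^{-t})=\sup_{s\ge 0}\Theta(t,s)$.

**Lemma 3.1.**
*(a) The function $\psi$ equals $1/2$ on $(0,1/e]$ and is an increasing homeomorphism from $[1/e,1]$ onto $[1/2,1]$.*

*(b) For $0<\alpha<1/2$ we have $\alpha<R(\alpha)\le1-\sqrt{1-2\alpha}$, $R(\alpha)<1-1/e$ and $R^+(\alpha)\le\alpha+1/2$.*

*(c) As $\alpha\to0$, we have $R(\alpha)-\alpha=\Omega(\alpha^2/\ln(1/\alpha))$ and $R^+(\alpha)-\alpha=O(\alpha^2\ln(1/\alpha))$.*

*Proof.* (a) Let $t\ge0$ and $s>0$, and let $n_s$ be the density of $s\zeta$. Pairing $v$ with $-v$ gives
$$\Theta(t,s)-\tfrac12=\int_0^\infty D_t(v)n_s(v)\,dv,\qquad D_t(v)=\min(1,e^{v-t})+e^{-v-t}-1 .$$
The function $D_t$ has integral $1-t$, increases on $[0,t]$ and is positive afterwards. Since $n_s$ decreases on $[0,\infty)$, it follows that $\Theta\le1/2$ for $t\ge1$. Moreover, $s\sqrt{2\pi}\,(\Theta-\frac12)\to1-t$ as $s\to\infty$.

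Hence $\psi(e^{-t})=1/2$ for $t\ge1$. For $t<1$ the supremum exceeds $1/2$ and is attained at a finite $s$, which gives strict monotonicity. Continuity follows from $\psi(p)\le\psi(p')\le(p'/p)\psi(p)$ for $p\le p'$. Finally, $\psi(1)=1$.

(b) Since $D_t\le e^{-2t}$, we have $\psi(p)\le(1+p^2)/2$. Together with (a), this gives both upper bounds on $R$. Next,
$$\Theta(t,s)\ge \mathbb E[e^{-t+s\zeta};\,s\zeta\le t]=e^{-t+s^2/2}\mathcal N(t/s-s).\tag{3.1}$$
For $t>0$ and small $s>0$ the right side exceeds $e^{-t}$, so $R(\alpha)>\alpha$. The last bound follows from
$$e^{s^2/2}\mathcal N(z_\alpha-s)=\mathbb E[e^{s\zeta};\,\zeta\le z_\alpha]\ge P(0\le\zeta\le z_\alpha)=\tfrac12-\alpha.\tag{3.2}$$

(c) Let $e^{-t}=1-R(\alpha)$ and $s=t/(3\sqrt{\ln(1/t)})$. For small $t$ we have $\mathcal N(t/s-s)\ge1-t^4$, and (3.1) gives $1-\alpha\ge e^{-t}+s^2/3$. Since $t\ge\alpha$, the first claim follows.

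For the second claim, use $e^v\ge1+v+\frac12\max(v,0)^2$. With $m_\alpha=\mathbb E[\zeta^2;0\le\zeta\le z_\alpha]$, the expectation in (3.2) is at least
$$1-\alpha-s\mathcal N'(z_\alpha)+\tfrac12s^2m_\alpha\ \ge\ 1-\alpha-\mathcal N'(z_\alpha)^2/(2m_\alpha).$$
Here $m_\alpha\to1/2$ and $\mathcal N'(z_\alpha)\sim\alpha\sqrt{2\ln(1/\alpha)}$. □

The function $\psi$ bounds the benefit that can be drawn from additional Gaussian noise.

**Lemma 3.2.** *If $w:\mathbb R^r\to(0,1]$ is log-concave and $G$ is a centered Gaussian vector, then $\mathbb Ew(G)\le\psi(w(0))$.*

*Proof.* Let $b$ be a supergradient of $\ln w$ at $0$. Then $w(G)\le\min(1,w(0)e^{b^TG})$. □

We now turn to the tangent inequality. Let $k(x,y,z)$ be a jointly log-concave function with values in $(0,1]$. It will serve as a smoothed indicator of staying below the threshold. Fix $x$ and $V\in\mathbb R^{r\times N}$, and put $k_0(y)=k(x,y,Vy)$. Let $(a(y),b(y))$ be a bounded measurable choice of supergradient of $\ln k(\cdot,y,\cdot)$ at $(x,Vy)$. Define
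$$S=\mathbb Ek_0(Y),\qquad \bar a=\frac{\mathbb E[k_0a]}S,\qquad \bar b=\frac{\mathbb E[k_0b]}S,\qquad u=k_0\,(b-\bar b).\tag{3.3}$$
Note that $\mathbb Eu(Y)=0$.

**Proposition 3.1.** *Let $Y$ have a log-concave density. For all $x^*$, all $\Delta\in\mathbb R^{r\times N}$ and all $M>0$,*
$$\mathbb E\Big[k\big(x^*,Y,(V+\Delta)Y\big)\,e^{-\bar b^T\Delta Y};\ |\Delta Y|\le M\Big]\le S\exp\Big(\bar a^T(x^*-x)+\frac MS\,\mathbb E\big|\mathbb E[u(Y)\mid\Delta Y]\big|\Big).$$

For $\Delta=0$ this is the tangent inequality for the log-concave function $x'\mapsto\mathbb Ek(x',Y,VY)$.

*Proof.* Let $\varrho$ be the density of $Y$ and let $x_t=x+t(x^*-x)$. For $t\in[0,1]$, $z\in\mathbb R^r$ and $w\in(\ker\Delta)^\perp$, put
$$H(t,z,w)=e^{-\bar b^Tz}\int_{w+\ker\Delta}k(x_t,y,Vy+z)\,\varrho(y)\,dy,\qquad J(t)=\int\sup_{|z|\le tM}H(t,z,w)\,dw .$$
An integral over a single point means evaluation at that point.

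By Proposition 2.1(a), $H$ is log-concave. The set $\{(t,z):|z|\le tM\}$ is convex, so the supremum is log-concave in $(t,w)$. A second application of Proposition 2.1(a) shows that $J$ is log-concave. We have $J(0)=S$. Choosing $z=\Delta w$ whenever $|\Delta w|\le M$ shows that $J(1)$ is at least the left side of the claim.

For $|z|\le tM$, the supergradient inequality gives
$$
\begin{aligned}
e^{-\bar b^Tz}k(x_t,y,Vy+z)&\le k_0(y)\exp\big(t\,a(y)^T(x^*-x)+(b(y)-\bar b)^Tz\big)\\
&\le k_0(y)+t\,k_0(y)a(y)^T(x^*-x)+u(y)^Tz+O(t^2),
\end{aligned}
$$
uniformly in $y$ and $z$. Integrate over $w+\ker\Delta$, take the supremum over $z$, and integrate over $w$. This yields
$$J(t)\le S+tS\,\bar a^T(x^*-x)+tM\,\mathbb E\big|\mathbb E[u(Y)\mid\Delta Y]\big|+O(t^2).$$
By log-concavity, $\ln J(1)-\ln S\le(\ln J(t)-\ln S)/t$. Let $t\to0$. □

# 4 Stability of the technology noise

Throughout this section $Y$ is isotropic and log-concave in $\mathbb R^N$, and no constant depends on $N$ or on the law of $Y$. We examine how $VY$ changes with the matrix $V$.

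Let $\mathcal K(\xi)=\ln\mathbb Ee^{\xi^TY}$, which is finite near zero. The cumulant tensors and the Appell polynomials of $Y$ are
$$\kappa_j=\nabla^j\mathcal K(0),\qquad P_j(y)=\nabla_\xi^j\,e^{\xi^Ty-\mathcal K(\xi)}\big|_{\xi=0}.$$
A *flattening* of a tensor is the matrix obtained by splitting its indices into two non-empty groups. Part (a) below is the dual form of the bound on Taylor coefficients of tilt averages that appears in [5]. Kothari and Steinhardt [14] used related consequences of the Poincaré inequality to certify moment bounds.

**Lemma 4.1.**
*(a) For every tensor $B$ of order $j$, $\ \mathbb E\langle B,P_j(Y)\rangle^2\le C_P^j(j!)^2|B|^2$.*

*(b) Every flattening of $\kappa_j$ has operator norm bounded by a constant depending only on $j$.*

*Proof.* (a) We may take $B$ symmetric. For $j\ge1$ the polynomial $\langle B,P_j\rangle$ has mean zero, and its $i$-th partial derivative is $j\langle B(e_i,\cdot),P_{j-1}\rangle$. Apply Proposition 2.1(c) and induction, starting from $P_0=1$.

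(b) We have
$$\mathbb E\big[e^{\xi^TY-\mathcal K(\xi)}e^{\xi'^TY-\mathcal K(\xi')}\big]=\exp\big(\mathcal K(\xi+\xi')-\mathcal K(\xi)-\mathcal K(\xi')\big).$$
Differentiate $i\ge1$ times in $\xi$ and $i'\ge1$ times in $\xi'$ at zero. The left side becomes the matrix $\mathbb E[P_i\otimes P_{i'}]$, whose operator norm is bounded by (a) and the Cauchy–Schwarz inequality.

The right side becomes a sum over the partitions of the $i+i'$ indices in which every block meets both groups. Up to permutations of rows and of columns, each term is a Kronecker product of flattenings of cumulant tensors, one for each block. The partition with one block gives the flattening of $\kappa_{i+i'}$ that we want to bound. All other terms are bounded by induction on $i+i'$. □

Most low-dimensional marginals of $Y$ are nearly Gaussian (Klartag [13]), but an optimal decision may use an exceptional one. The next result places any given matrix in a random convex cell whose members differ from it only by nearly Gaussian noise. The random choice is taken from Talagrand's proof of the dual Sudakov inequality, cf. [16, Section 3.3].

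**Proposition 4.1.** *Fix $r$ and $\theta>0$. In time polynomial in $N$, one can construct from samples a random convex set $\mathcal V\subseteq\mathbb R^{r\times N}$, described by linear matrix inequalities, with the following property. For each $V^*$ with $\|V^*\|\le1$, with probability at least $(2N)^{-O(1)}$, the matrix $V^*$ satisfies these inequalities with a constant positive slack, and every $V\in\mathcal V$ satisfies:*

*(a) $\|V\|\le2$;*

*(b) $(V^*-V)Y$ is $\theta$-close to the centered Gaussian vector with the same covariance;*

*(c) $V^*Y$ is $\theta$-close to $VY+G_V$ for some centered Gaussian vector $G_V$ independent of $Y$.*

*Proof.* Take $\ell\ge3$ from Lemma 2.2, applied to differences of two centered log-concave laws with covariance at most $9I$. Let $\delta\le1/3$ be a small positive constant. From polynomially many samples, compute estimates $\hat\kappa_j$ such that, with probability at least $1/2$, we have $|\hat\kappa_j-\kappa_j|\le\delta$ for $3\le j\le\ell$. We condition on this event.

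View $\hat\kappa_j(v,\cdot,\dots,\cdot)$ as an $N\times N^{j-2}$ matrix $K_j(v)$, and define the seminorm
$$[v]=\max_{3\le j\le\ell}\|K_j(v)\|.$$
Both $\sum_iK_j(e_i)K_j(e_i)^T$ and $\sum_iK_j(e_i)^TK_j(e_i)$ are Gram matrices of flattenings of $\hat\kappa_j$. Hence Lemma 4.1(b) and Proposition 2.2(a) give $\mathbb E\,[G]\le w/2$ for a standard normal $G$, where $w=c\sqrt{\ln 2N}$ and $c$ depends only on $\ell$.

Draw $v_1,\dots,v_r$ independently with the law of $(\delta/w)G$. Markov's inequality and Proposition 2.2(b) give, for each row $V_i^*$,
$$P\big([v_i-V^*_i]\le\delta\big)\ge\tfrac12e^{-w^2/(2\delta^2)}=(2N)^{-O(1)}.$$
Also draw a symmetric $r\times r$ matrix $\Gamma$ uniformly from a grid of mesh $\delta/r$ with entries in $[-2,2]$. With constant probability, $\delta I\preceq\Gamma-V^*V^{*T}\preceq3\delta I$. Put
$$\mathcal V=\{V:\ VV^T\preceq\Gamma,\quad [V_i-v_i]\le2\delta\ \text{ for } i=1,\dots,r\}.$$

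Suppose that all these events occur. Then $V^*\in\mathcal V$ with slack $\delta$, and (a) holds. Let $V\in\mathcal V$ and $\Delta=V^*-V$. Each row satisfies $[\Delta_i]\le3\delta$ and $|\Delta_i|\le3$. Consequently
$$|\kappa_j(\Delta_i,y_2,\dots,y_j)|\le6\delta\,|y_2|\cdots|y_j|\qquad(3\le j\le\ell).$$
Thus the cumulants of $\Delta Y$ of orders $3,\dots,\ell$ are $O(\delta)$. Replacing one argument at a time shows that those of $V^*Y$ and $VY$ differ by $O(\delta)$.

Let $G_V$ have covariance $\Gamma-VV^T$. Adding it to $VY$ leaves the higher cumulants unchanged and makes the covariance equal to $\Gamma$. Moments are polynomials in the cumulants, and these cumulants are bounded. So in both (b) and (c), the moments up to degree $\ell$ differ by $O(\delta)$. For small enough $\delta$, Lemma 2.2 completes the proof. □

It remains to control the conditional expectation in Proposition 3.1. For $u:\mathbb R^N\to\mathbb R^r$ and a given $\ell$, write each tensor $\mathbb E[u_i(Y)P_j(Y)]$, with $i\le r$ and $1\le j\le\ell$, as a matrix with $N$ rows. Let $B_u$ consist of these matrices placed side by side. Low-degree coefficient tensors are used in a similar way to locate relevant directions in learning under Gaussian distributions, cf. [7].

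**Proposition 4.2.** *Fix $r$, $c_0$, $\theta_0>0$ and $\omega\in(0,1]$. There are constants $\ell$, $c_1$ and $\theta_1>0$ such that the following holds whenever $|u|\le c_0$ and $\mathbb Eu(Y)=0$. We have $|B_u|\le c_1$. Moreover, if $\|\Delta\|\le3$ and $G$ is an independent standard normal vector in $\mathbb R^r$, then*
$$\mathbb E\big|\mathbb E[u(Y)\mid\Delta Y+\omega G]\big|\ge\theta_0\quad\Longrightarrow\quad|\Delta B_u|\ge3\theta_1 .$$

*Proof.* For any fixed $\ell$, the bound on $|B_u|$ follows from Lemma 4.1(a) and the Cauchy–Schwarz inequality.

Define signed measures on $\mathbb R^r$ by $\mu_i(E)=\mathbb E[u_i(Y);\Delta Y\in E]$. If $|w|\le1$, then $z\mapsto\mathbb Ew(z+\omega G)$ is bounded by one and is $(1/\omega)$-Lipschitz. Hence
$$\mathbb E\big|\mathbb E[u(Y)\mid\Delta Y+\omega G]\big|\le\omega^{-1}\sum_i\|\mu_i\|_{BL}.$$
If the left side is at least $\theta_0$, Lemma 2.2 provides constants $\ell$ and $\delta$ such that some $\mu_i$ has a moment of degree $j\le\ell$ exceeding $\delta$ in absolute value.

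By the definition of the Appell polynomials, $y^{\otimes j}$ is the symmetrization of
$$\sum_{j'=0}^j\binom j{j'}P_{j'}(y)\otimes\mathbb EY^{\otimes(j-j')}.$$
Apply $\Delta$ to every index, multiply by $u_i$ and take expectations. The term $j'=0$ vanishes, and the moments of $\Delta Y$ are bounded. For $j'\ge1$,
$$\big|\Delta^{\otimes j'}\mathbb E[u_iP_{j'}]\big|\le3^{j'-1}|\Delta B_u|.$$
Therefore $\delta$ is at most a constant times $|\Delta B_u|$. □

# 5 An algorithm for the minimum risk problem

Fix $r$, $0<\alpha<1/2$ and $\beta<1$. We treat two settings together.

(I) The vector $h$ is independent of $T$, $\ \beta>R(\alpha)$, and some $x^*\in X$ satisfies $\mathcal Q(x^*,\phi)\le\alpha$.

(II) A constant $\varepsilon>0$ is fixed, $\beta>R^+(\alpha)$, and some $x^*\in X$ satisfies $\mathcal Q(x^*,\phi-\varepsilon\sigma(x^*))\le\alpha$.

We first choose the constants. They depend only on $r,\alpha,\beta,\varepsilon$.

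1. In setting (I), take $\alpha'\in(\alpha,1/2)$ with $R(\alpha')<\beta$. Put $p=1-R(\alpha')$ and take $\rho\in(0,1]$ with $4rC_r\rho\le(\alpha'-\alpha)/2$. In setting (II), put $p=1-R^+(\alpha)$ and take $0<\rho\le\min(1,\varepsilon/2)$.
2. Take $\gamma>0$ with $1-\beta+8\gamma\le p$. Put $K=\lceil\ln(1/\gamma)\rceil$ and $\Lambda=K\sqrt r/\rho\ge1$.
3. In setting (I), take $\theta>0$ with $\Lambda\theta\le(\alpha'-\alpha)/2$. In setting (II), take $\theta>0$, $\omega\in(0,1]$ and $M$ with
$$e^{4\Lambda z_\alpha}\big(\Lambda\theta+\Lambda\omega\sqrt r+10r/M^2\big)\le\gamma.\tag{5.1}$$
4. In setting (II), take $\ell,c_1,\theta_1$ from Proposition 4.2 with $c_0=2\Lambda$ and $\theta_0=2\gamma^2/M$.

Next we normalize the noise. Let $\Sigma=U(x^*)U(x^*)^T$ and $\eta=\tau/(6L)$. Call a symmetric $r\times r$ matrix $A$ *suitable* if
$$\|A-2\Sigma^{1/2}-2\eta I\|\le\eta.$$
The grid $\mathcal A$ of symmetric matrices with mesh $\eta/r$ and entries in $[-3L^2,3L^2]$ has $L^{O(1)}$ members, and at least one of them is suitable. A suitable $A$ satisfies
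$$|Av|\ge|(\Sigma^{1/2}+\eta I)v|\ge\max\big(|\Sigma^{1/2}v|,\ \eta|v|\big)\quad\text{for all }v.$$
So $\|A^{-1}\|\le1/\eta$. With $V(x)=A^{-1}U(x)$ and $V^*=V(x^*)$, we also have $\|V^*\|\le1$.

The second-stage subproblem is defined by
$$\tilde f(x,y,z)=\max_{|e|_1\le\rho}f\big(x,y,A(z+e)\big),$$
$$d(x,y,z)=\min_{e\in\mathbb R^r}\Big\{\frac K\rho|e|_1+\frac{2K}\tau\max\Big(\tilde f(x,y,z+e)-\phi-\frac\tau2,\ 0\Big)\Big\}.$$
The maximum defining $\tilde f$ is attained at one of the $2r$ points $\pm\rho e_i$. Hence $d$ is the value of a linear program with $2r$ copies of the second stage, in which $(x,y,z)$ occurs only on the right-hand side. The function $d$ is non-negative and jointly convex. It is $\Lambda$-Lipschitz in $z$ and $2KL^2$-Lipschitz in $x$. Its subgradients are obtained from the dual program.

**Lemma 5.1.** *Let $A$ be suitable.*

*(a) For all $x\in X$, $\ \mathbb Ee^{-d(x,Y,V(x)Y)}\le1-\mathcal Q(x,\phi+\tau)+\gamma$.*

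*(b) The event $d(x^*,Y,V^*Y)=0$ has probability at least $1-(\alpha+\alpha')/2$ in setting (I), and at least $1-\alpha$ in setting (II).*

*Proof.* (a) If $d(x,y,z)\le K$, a minimizer $e$ has $|e|_1\le\rho$ and $\tilde f(x,y,z+e)\le\phi+\tau$. This implies $f(x,y,Az)\le\phi+\tau$. If $d(x,y,z)>K$, then $e^{-d}\le\gamma$.

(b) We have $\|A-2\Sigma^{1/2}\|\le3\eta$ and $3\eta\rho L\le\tau/2$. The event therefore occurs whenever
$$f\big(x^*,Y,U(x^*)Y\pm2\rho\Sigma^{1/2}e_i\big)\le\phi\quad\text{for all $i$ and both signs}.\tag{5.2}$$
The left side is at most $C(x^*)+2\rho\,\sigma(x^*)$, which settles setting (II).

In setting (I), write $U(x^*)Y=\Sigma^{1/2}Z$, where $Z$ is isotropic and log-concave on the range of $\Sigma$. The vector $Z$ is a function of $T$, so it is independent of $h$. Given $h$, the event $C(x^*)\le\phi$ says that $Z$ lies in a certain convex set. Condition (5.2) says that $2r$ translates of $Z$, by vectors of length at most $2\rho$, lie in the same set. By Lemma 2.1, the loss in probability is at most $4rC_r\rho$. □

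The master problem uses the Euclidean norm
$$\|x\|_A^2=|V(x)|^2+|x|^2/L^2 .$$
It projects the current point onto a cut, as in the relaxation method of Agmon [1], and the quadratic objective plays the role of the regularizing term in [23, 24]. The iteration limit $I_0=L^{O(1)}$ is fixed in the proof of Theorem 5.1.

**Algorithm 1** (one run)

**Step 1** (*Initialization*) Draw $A$ uniformly from $\mathcal A$. Draw $\mathcal V$ by Proposition 4.1 with the constant $\theta$. Choose any point $x$ of $\mathcal C=\{x\in X:V(x)\in\mathcal V\}$.

**Step 2** (*Test*) Estimate $\mathcal Q(x,\phi+\tau)$ to within $\gamma$. If the estimate is at most $\beta-\gamma$, return $x$.

**Step 3** (*Solve subproblems*) For $\lambda\ge0$ put $k_\lambda=\exp(-\max(d-\lambda,0))$. Draw a sample, and take the smallest $\lambda\ge0$ for which the sample mean of $k_\lambda(x,Y,V(x)Y)$ is at least $1-\beta+3\gamma$. Define the quantities (3.3) with $k=k_\lambda$ and $V=V(x)$. From fresh samples, compute $\hat a$ with $|\hat a-\bar a|\le\gamma/(4L)$. In setting (II), also compute $\hat B$ with $|\hat B-B_u|\le\theta_1/3$.

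**Step 4** (*Choose a cut*) In setting (II), with probability $1/I_0$, draw a matrix $G'$ with $r$ rows and independent standard normal entries, put $\Xi=G'\hat B^T$, and take the *dependence cut*
$$\langle\Xi,\,V(x')-V(x)\rangle\ge\theta_1 .$$
In all other cases take the *gradient cut* $\hat a^T(x'-x)\ge\gamma$.

**Step 5** (*Solve master problem*) Minimize $\|x'-x\|_A^2$ over all $x'\in\mathcal C$ satisfying the cut. Replace $x$ by the minimizer and go to Step 2.

The run is abandoned if $A$ is singular, if a feasible set is empty, or after $I_0$ iterations.

All the estimates are smooth functions of polynomially many expectations with polynomially bounded variances. Using medians of sample means, polynomially many samples give the required accuracy, except with exponentially small probability. Since $k_\lambda$ is a monotone function of $d$, the Dvoretzky–Kiefer–Wolfowitz inequality [8] makes the sample mean in Step 3 accurate to within $\gamma$ for all $\lambda$ simultaneously.

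Call the initialization *good* if $A$ is suitable and the conclusion of Proposition 4.1 holds for $V^*$. This has probability $L^{-O(1)}$.

**Lemma 5.2.** *Suppose that the initialization is good, the estimates are accurate, and Step 3 is reached at $x\in\mathcal C$. Let $\Delta=V^*-V(x)$. In setting (I), statement (i) below holds. In setting (II), at least one of the two statements holds:*
$$\text{(i)}\quad\bar a^T(x^*-x)\ge2\gamma;\qquad\qquad\text{(ii)}\quad|\Delta B_u|\ge3\theta_1 .$$

*Proof.* The test has failed, so $\mathcal Q(x,\phi+\tau)>\beta-2\gamma$. By Lemma 5.1(a), the true mean at $\lambda=0$ is at most $1-\beta+3\gamma$. The choice of $\lambda$ therefore gives
$$1-\beta+2\gamma\le S\le1-\beta+4\gamma\le p-4\gamma .\tag{5.3}$$
The function $k=k_\lambda$ is log-concave, is $\Lambda$-Lipschitz in $z$, and equals one wherever $d=0$. Also $|\bar b|\le\Lambda$ and $|u|\le2\Lambda$.

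*Setting (I).* Put $w(z)=\mathbb Ek(x^*,Y,z)$. The function $k$ depends on $y$ only through $h(y)$, while $VY$ and $V^*Y$ are functions of $T$. By independence,
$$\mathbb Ew(VY)=\mathbb Ek(x^*,Y,VY),\qquad \mathbb Ew(V^*Y)=\mathbb Ek(x^*,Y,V^*Y).$$
Proposition 4.1(c) and Lemma 5.1(b) give
$$\mathbb Ew(VY+G_V)\ge\mathbb Ew(V^*Y)-\Lambda\theta\ge1-\alpha'.$$
The function $z\mapsto\mathbb Ew(VY+z)$ is positive and log-concave. By Lemmas 3.2 and 3.1(a),
$$\mathbb Ek(x^*,Y,VY)\ge\psi^{-1}(1-\alpha')=p .$$
Proposition 3.1, with the zero matrix in place of $\Delta$, now yields $\bar a^T(x^*-x)\ge\ln(p/S)\ge4\gamma$.

*Setting (II).* Let $G$ be an independent standard normal vector in $\mathbb R^r$, and put
$$g=\Delta Y+\omega G,\qquad\chi=k(x^*,Y,V^*Y+\omega G).$$
Apply Proposition 3.1 to the random vector $(Y,G)$ and the matrices $(V,0)$ and $(\Delta,\omega I)$. It gives
$$E:=\mathbb E\big[\chi e^{-\bar b^Tg};\,|g|\le M\big]\le S\exp\Big(\bar a^T(x^*-x)+\frac MS\,\mathbb E\big|\mathbb E[u\mid g]\big|\Big).\tag{5.4}$$

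We bound $E$ from below. Lemma 5.1(b) gives $\mathbb E(1-\chi)\le\alpha+\Lambda\omega\sqrt r$. Since $\|\Delta\|\le3$, we have $\mathbb E|g|^2\le10r$. Let $s\le4\Lambda$ be the standard deviation of $\bar b^Tg$, and put $\xi=e^{sz_\alpha}$. Because $0\le\chi\le1$,
$$E\ge\mathbb E\min\big(e^{-\bar b^Tg},\xi\big)-\xi\,\mathbb E(1-\chi)-\xi P(|g|>M).$$
As a function of $g$, the minimum is bounded by $\xi$ and is $\xi\Lambda$-Lipschitz. By Proposition 4.1(b), replacing $g$ with a centered Gaussian vector of the same covariance changes its expectation by at most $\xi\Lambda\theta$. Using (5.1) and (3.2), we obtain
$$E\ge\mathbb E\min(e^{s\zeta},\xi)-\xi\alpha-\gamma=\mathbb E[e^{s\zeta};\zeta\le z_\alpha]-\gamma\ge p-\gamma .$$

By (5.3), the exponent in (5.4) is at least $3\gamma$. If (i) fails, then
$$\mathbb E\big|\mathbb E[u\mid g]\big|\ge\gamma S/M\ge2\gamma^2/M=\theta_0,$$
and Proposition 4.2 gives (ii). □

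**Theorem 5.1.** *Assume (A1)–(A3), and fix $r$, $\alpha\in(0,1/2)$, $\beta<1$ and $\varepsilon>0$. In each of the settings (I) and (II), a randomized algorithm using time and samples $L^{O(1)}$ returns, with probability at least $2/3$, a point $x\in X$ with $\mathcal Q(x,\phi+\tau)\le\beta$. The exponent depends only on $r,\alpha,\beta,\varepsilon$.*

*Proof.* Any point returned after an accurate test has the required property. It suffices to show that one run returns a point with probability $L^{-O(1)}$. We then perform polynomially many independent runs, with sample sizes large enough that all their tests are accurate with high probability.

Assume that the initialization is good and the estimates are accurate. If (i) holds, then $\hat a^T(x^*-x)\ge3\gamma/2$, so $x^*$ satisfies the gradient cut. Since $|\hat a|\le2KL^2+1$, every $x'$ satisfying that cut has
$$\|x'-x\|_A\ge\frac{\gamma}{L(2KL^2+1)} .\tag{5.5}$$

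If (i) fails, then (ii) holds and $|\Delta\hat B|\ge2\theta_1$. The variable $\langle\Xi,\Delta\rangle=\langle G',\Delta\hat B\rangle$ is centered normal with standard deviation $|\Delta\hat B|$, and $\mathbb E|\Xi|^2=r|\hat B|^2$. With probability at least $\mathcal N(-1)-1/20>1/10$, we therefore have
$$\langle\Xi,\Delta\rangle\ge2\theta_1\qquad\text{and}\qquad|\Xi|\le c_2:=\sqrt{20r}\,(c_1+\theta_1).\tag{5.6}$$
In that event $x^*$ satisfies the dependence cut, and every $x'$ satisfying it has
$$\|x'-x\|_A\ge\theta_1/c_2 .\tag{5.7}$$
Unlike (5.5), this bound does not depend on $L$.

Call an iteration *correct* if its estimates are accurate and one of the following occurs:

- it returns a point;
- (i) holds and the gradient cut is chosen;
- (i) fails and a dependence cut satisfying (5.6) is chosen.

In the last two cases, the new point $x'$ is the projection of $x$ onto a convex set containing $x^*$. Hence
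$$\|x'-x^*\|_A^2\le\|x-x^*\|_A^2-\|x'-x\|_A^2 .$$
Initially $\|x-x^*\|_A^2\le9r+4$. By (5.5) and (5.7), there is a number $I_0=L^{O(1)}$, with $I_0\ge2$, such that any sequence of correct iterations returns a point within $I_0$ steps. By (5.7), such a sequence contains at most $J_0=\lceil(9r+4)c_2^2/\theta_1^2\rceil$ dependence cuts, and $J_0$ is a constant.

Given the past, an iteration has accurate estimates with probability at least $1-1/I_0$. Its cut is then chosen correctly with probability at least $1-1/I_0$ if (i) holds, and at least $1/(10I_0)$ otherwise. All iterations are therefore correct with probability at least
$$(1-1/I_0)^{2I_0}(10I_0)^{-J_0}=L^{-O(1)}.$$

It remains to check that finite precision suffices. In a correct run, $x^*$ satisfies the cut and the inequalities defining $\mathcal V$ with constant slack, and these constraints are $L^{O(1)}$-Lipschitz. Each feasible set thus contains a ball of radius $2^{-L^{O(1)}}$ in the affine hull of $X$. The ellipsoid method [9] finds a feasible point exponentially close to the projection in polynomial time. This error is absorbed by doubling $I_0$ and $J_0$. Runs that exceed the time bound are abandoned.

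Finally, choose the lexicographically smallest supergradient $(a(y),b(y))$. It is constant on the cells of an arrangement of $2^{L^{O(1)}}$ hyperplanes. Every one-dimensional marginal of $Y$ has density at most one. Rounding the samples to $L^{O(1)}$ digits therefore changes the estimated expectations by exponentially small amounts. □

# 6 Computational limits

Lemma 3.2 is an equality, for a suitable Gaussian variance, when $w$ is the survival function of a shifted exponential variable with $w(0)>1/e$. A decision can then lower its risk by increasing the variance of the technology noise. Maximizing a variance over a polytope is hard, and this accounts for the whole gap between $\alpha$ and $R(\alpha)$. The encoding below follows the known reductions from two-prover games to quadratic programs, cf. Bellare and Rogaway [4].

We use the following consequence of [2, 22]. A *label cover* instance is a bipartite graph with sides $\mathcal I$ and $\mathcal J$, in which all vertices of $\mathcal I$ have the same degree, together with a map $\pi_e$ on a finite label set for each edge $e=(i,j)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $j$ to the label of $i$. For every $\delta>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most a fraction $\delta$ can be satisfied.

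**Theorem 6.1.** *Let $\alpha\in(0,1)$, $\alpha\ne1/2$, and $0<\beta<R(\alpha)$. There are constants $\varepsilon,\tau>0$ for which it is NP-hard to distinguish the following cases:*

*(a) some $x\in X$ has $\mathcal Q(x,\phi-\varepsilon\sigma(x))\le\alpha$;*

*(b) every $x\in X$ has $\mathcal Q(x,\phi+\tau)>\beta$.*

*This holds under (A1)–(A3) with $r=m=n_2=1$, with $T$ Gaussian and independent of $h$, and with $L$ polynomial in the encoding length.*

*Proof.* Choose a rational $t>0$ with $1-R(\alpha)<e^{-t}<1-\beta$. By Lemma 3.1(a), $\psi(e^{-t})>1-\alpha$, whether $\alpha<1/2$ or $\alpha>1/2$. So $\Theta(t,s)>1-\alpha$ for some $s>0$. By continuity, there are $\varepsilon,\tau,\delta\in(0,1)$ with $\varepsilon(s+\delta)\le1$ such that
$$\Theta(t+\varepsilon s',s')>1-\alpha\ \text{ for all } s'\in[s,s+\delta],\qquad e^{-t+\tau+\delta(s+\delta)^2/2}<1-\beta .\tag{6.1}$$

Take a label cover instance with parameter $\delta$. The first-stage variables are a probability vector $x_j$ on the labels for each $j\in\mathcal J$, and a vector $y_i$ for each $i\in\mathcal I$. We require $y_i$ to be the average of the image distributions $\pi_e(x_j)$ over the edges $e=(i,j)$. These linear constraints define $X$. On $X$,
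$$\frac{|y|^2}{|\mathcal I|}=\operatorname*{average}_{e=(i,j)}\ \langle y_i,\pi_e(x_j)\rangle .$$
The right side is the expected fraction of satisfied edges when the labels are drawn independently from the $y_i$ and the $x_j$. It equals one at some point of $X$ if all edges can be satisfied. In the other case it is at most $\delta$ throughout $X$.

Put $c=0$, $\phi=1$ and $W=q=1$, so that $\Phi(v)=\max(v,0)$ and $D=[0,1]$. Let $h=1+t-\mathcal E$, where $\mathcal E$ is standard exponential. Let $Tx=\kappa\,G^Ty$, where $G$ is an independent standard normal vector and $\kappa$ is rational with $\kappa\sqrt{|\mathcal I|}\in[s,s+\delta]$. Then (A2) holds with $Y=(1-\mathcal E,G)$, and $\sigma(x)=\kappa|y|$. For every $\phi'\ge0$,
$$1-\mathcal Q(x,\phi')=\Theta\big(t+1-\phi',\ \sigma(x)\big).$$

If all edges can be satisfied, some $x$ has $\sigma(x)\in[s,s+\delta]$, and (6.1) gives (a). In the other case, $\sigma(x)^2\le\delta(s+\delta)^2$ for all $x$. The bound $\Theta(t',s')\le e^{-t'+s'^2/2}$ and (6.1) then give (b). □

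Case (a) implies that the minimum risk at $\phi$ is at most $\alpha$. Suppose that the guarantee of Theorem 5.1 held in setting (I) for some $\beta<R(\alpha)$. We could apply Theorem 6.1 with a slightly larger $\beta$ and estimate the risk of the returned point by sampling. This would give NP ⊆ BPP.

Some restriction on the number of random rows is also necessary.

**Proposition 6.1.** *Let $\alpha,\beta\in(0,1)$. If $r$ is unrestricted, it is NP-hard to distinguish $\min_X\mathcal Q(\cdot,\phi)\le\alpha$ from $\min_X\mathcal Q(\cdot,\phi+\tau)>\beta$. This holds with $h=0$, with $T$ Gaussian, and with $L$ polynomial in the encoding length.*

*Proof.* For every constant $\kappa$, it is NP-hard to distinguish families of $n$ sets that contain a cover of size at most $k$ from those in which every cover has size greater than $\kappa k$ [3]. Let $X\subseteq[0,1]^n$ be the polytope of fractional covers. Using simple recourse, set
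$$C(x)=\sum_i\max\big((G_i-z)x_i,\,0\big),\qquad\phi=0,\qquad\tau=\frac{\alpha}{4kn}.$$
Here the $G_i$ are independent standard normal variables, and $z$ is rational with $\alpha/(2k)\le P(G_i>z)\le\alpha/k$.

An integral cover of size at most $k$ has risk at most $\alpha$. For any $x\in X$, the indices with $x_i\ge1/n$ form a cover. For each such index, the event $G_i>z+n\tau$ implies $C(x)>\tau$ and has probability at least $\alpha/(4k)$. If every cover has size greater than $\kappa k$, it follows that $\mathcal Q(x,\tau)\ge1-e^{-\kappa\alpha/4}$. This exceeds $\beta$ for large $\kappa$. □

# 7 Conclusions

We have considered minimum risk problems with log-concave, polynomially bounded data, a fixed number of random technology rows, and an inverse polynomial tolerance on the threshold. When $h$ is independent of $T$, and in particular when $m$ is fixed, the curve $R$ separates the attainable guarantees from the NP-hard ones at every $\alpha\ne1/2$ (Theorems 5.1 and 6.1). The curve is tangent to the identity at zero and jumps from $1-1/e$ to $1$ at $\alpha=1/2$. Under arbitrary dependence, and with the additional tolerance $\varepsilon\sigma(x^*)$, a guarantee below one exists for every $\alpha<1/2$. The best loss attainable for all fixed $\varepsilon>0$ is then of order $\alpha^2$ up to logarithmic factors.

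Two matters remain unsettled. In the dependent case, we have only located the exact threshold between $R$ and $R^+$. Also, the exponent of the running time comes from the compactness argument of Lemma 2.2 and is not explicit, so Algorithm 1 is not proposed as a practical method.

# References

[1] S. Agmon. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6:382–392, 1954.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45:501–555, 1998.

[3] M. Bellare, S. Goldwasser, C. Lund, and A. Russell. Efficient probabilistically checkable proofs and applications to approximation. In *Proceedings of STOC*, pages 294–304, 1993.

[4] M. Bellare and P. Rogaway. The complexity of approximating a nonlinear program. *Mathematical Programming*, 69:429–441, 1995.

[5] P. Bizeul, B. Klartag, and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.

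[6] A. De. Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack. arXiv:1712.00918, 2017.

[7] I. Diakonikolas, D.M. Kane, V. Kontonis, C. Tzamos, and N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. In *Proceedings of COLT*, 2021.

[8] A. Dvoretzky, J. Kiefer, and J. Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Annals of Mathematical Statistics*, 27:642–669, 1956.

[9] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin, 1988.

[10] R. Henrion and C. Strugarek. Convexity of chance constraints with independent random variables. *Computational Optimization and Applications*, 41:263–276, 2008.

[11] R. Kannan, J. Mount, and S. Tayur. A randomized algorithm to optimize over certain convex sets. *Mathematics of Operations Research*, 20:529–549, 1995.

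[12] S. Kataoka. A stochastic programming model. *Econometrica*, 31:181–196, 1963.

[13] B. Klartag. A central limit theorem for convex sets. *Inventiones Mathematicae*, 168:91–131, 2007.

[14] P.K. Kothari and J. Steinhardt. Better agnostic clustering via relaxed tensor norms. arXiv:1711.07465, 2017.

[15] C.M. Lagoa, X. Li, and M. Sznaier. Probabilistically constrained linear programs and risk-adjusted controller design. *SIAM Journal on Optimization*, 15:938–951, 2005.

[16] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, Berlin, 1991.

[17] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 30:307–358, 2007.

[18] M. Lubin, D. Bienstock, and J.P. Vielma. Two-sided linear chance constraints and extensions. arXiv:1507.01995, 2015.

[19] A. Nemirovski and A. Shapiro. Convex approximations of chance constrained programs. *SIAM Journal on Optimization*, 17:969–996, 2006.

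[20] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

[21] A. Prékopa. *Stochastic Programming*. Kluwer, Dordrecht, 1995.

[22] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27:763–803, 1998.

[23] M. Riis and R. Schultz. Applying the minimum risk criterion in stochastic recourse programs. Working Paper 2001/3, Department of Operations Research, University of Aarhus, 2001.

[24] A. Ruszczyński. A regularized decomposition method for minimizing a sum of polyhedral functions. *Mathematical Programming*, 35:309–333, 1986.

[25] C. Swamy. Risk-averse stochastic optimization: Probabilistically-constrained models and algorithms for black-box distributions. In *Proceedings of SODA*, 2011.

[26] J.A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8:1–230, 2015.
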